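\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{A}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}

\title{Optimal Dimension Dependence of Sampling\\ with Multiplicative Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the cost of sampling the invariant law of a contractive SDE grows with the dimension $d$ when the noise depends on the state. The coefficients are only assumed Lipschitz, and the diffusion coefficient bounded. For uniformly elliptic noise, we prove that the Euler--Maruyama algorithm with step size $h$ has 2-Wasserstein error $\tO(\sqrt d\,h)$, although its pathwise error can be of order $\sqrt{dh}$. This lowers the mixing time bound from $\tO(d/\epsilon^2)$ to $\tO(\sqrt d/\epsilon)$. We then prove matching lower bounds for all randomized adaptive algorithms, for $1\le\epsilon\lesssim\sqrt d$. With elliptic noise, $\Omega(\sqrt d/\epsilon)$ evaluations of the drift and of products of the diffusion coefficient with a vector are necessary. Without ellipticity, $\Omega(d/\epsilon^2)$ evaluations are necessary, even if each returns the whole diffusion coefficient. Euler--Maruyama is therefore optimal up to logarithms in both classes, and the optimal dimension exponents are $1/2$ and $1$.
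\end{abstract}

\section{Introduction}

Many samplers discretize an ergodic stochastic differential equation (SDE), and a central question is how their cost scales with the dimension. \citet{li2022sqrt}, refining \citet{li2019stochastic}, gave a mean-square analysis that applies to every contractive SDE with Lipschitz coefficients. They used it to show that Langevin Monte Carlo (LMC) mixes in $\tO(\sqrt d/\epsilon)$ steps in 2-Wasserstein distance, under a growth condition on third derivatives of the potential, and that LMC cannot do better. They asked whether the growth condition is needed, and what happens for other SDEs and other discretizations.

For gradient drift and constant noise, much is now known. \citet{pedrotti2026} removed the growth condition. For well-conditioned targets, other algorithms reach constant accuracy in total variation with $d^{o(1)}$ gradient queries \citep{openai2026}, and at least $\exp(\Omega(\log^{1/3}d))$ queries are needed \citep{zhou2026}. In that setting, $\sqrt d$ is a property of LMC and not of the problem.

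The general class has remained open. It includes SDEs with multiplicative (state-dependent) noise, such as mirror Langevin dynamics and diffusion models of stochastic gradient descent. There the Euler--Maruyama algorithm (EM) has strong order $1/2$, and mean-square analysis gives $\tO(d/\epsilon^2)$ steps \citep{li2019stochastic,li2022mirror}. No scheme that uses only Brownian increments has a better strong order in general \citep{clark1980}. First-order Wasserstein bounds are known for elliptic SDEs with smoother coefficients \citep{alfonsi2015,pages2023}, and for specially coupled schemes \citep{davie2014}, but they do not identify the dimension dependence. For merely Lipschitz diffusion coefficients, the classical weak error estimates stop at order $1/2$ \citep{mikulevicius1991,konakov2017}. We ask what the true cost of EM is on this class, and whether any algorithm can improve on it.

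\paragraph{Our contributions}
Our first result is that EM has 2-Wasserstein error $\mathcal O(\sqrt d\,h\log^2(1/h))$ for uniformly elliptic SDEs with Lipschitz coefficients and bounded noise. This holds on finite time intervals (Theorem \ref{thm:finite}), and for all time when the SDE is contractive (Theorem \ref{thm:w2}). It needs no reversibility, no warm start and no further derivatives. To our knowledge, first order under these hypotheses is new even in fixed dimension.

Our second result is a pair of lower bounds that apply to every algorithm (Theorem \ref{thm:lower}). On the elliptic class, $N\lesssim\sqrt d$ queries of the kind that EM makes leave an error of order $\sqrt d/N$. Without ellipticity, $N\lesssim d$ queries leave an error of order $\sqrt{d/N}$, even when each query reveals the full diffusion matrix. Hence the $\sqrt d$ scaling extends to all elliptic contractive SDEs, where it is a property of the problem. Without ellipticity, the bound given by mean-square analysis cannot be improved by any method. The upper and lower bounds match for $1\le\epsilon\lesssim\sqrt d$; we do not determine the optimal dependence on smaller $\epsilon$.

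\section{Preliminaries}

\paragraph{Notation}
The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor, with inner product $\langle\cdot,\cdot\rangle$. The operator norm is $\|\cdot\|_{\op}$, and $\|Z\|_2=(\E|Z|^2)^{1/2}$. The letters $c,C$ and the relation $\lesssim$ involve only absolute constants. The notations $\tO$ and $\widetilde\Theta$ hide logarithmic factors. We write $W_2$ for the 2-Wasserstein distance and $\mathrm{TV}$ for total variation.

\paragraph{SDE for Sampling}
We consider
\begin{equation}\label{eq:sde}
dx_t=b(x_t)\,dt+\sigma(x_t)\,dB_t,\qquad x_t\in\R^d,
\end{equation}
where $\sigma(x)$ is a $d\times p$ matrix and $B$ is a Brownian motion in $\R^p$. Put $a=\sigma\sigma^\top$. The generator is $\mathcal Lf=\langle b,\nabla f\rangle+\frac12\langle a,\nabla^2f\rangle$, and the semigroup is $P_t$. The invariant law, when it exists, is $\mu$.

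\paragraph{Euler--Maruyama Algorithm}
Let $\underline s=h\lfloor s/h\rfloor$. EM and its interpolation between grid times are
\begin{equation}\label{eq:em}
\bar x_s=\bar x_{\underline s}+(s-\underline s)\,b(\bar x_{\underline s})+\sigma(\bar x_{\underline s})(B_s-B_{\underline s}),\qquad \bar x_0=x_0,
\end{equation}
extended continuously to the end of each step. LMC is the case $b=-\nabla V$, $\sigma=\sqrt2I$. The mixing time $\tau_{\mathrm{mix}}(\epsilon)$ is the least $k$ with $W_2(\Law(\bar x_{kh}),\mu)\le\epsilon$.

\paragraph{Query Models}
A \emph{product query} at $(x,v)$ returns $b(x)$ and $\sigma(x)v$. A \emph{matrix query} at $x$ returns $b(x)$ and $\sigma(x)$. An $N$-query algorithm makes at most $N$ adaptive queries, may use arbitrary randomness and computation, and outputs a point of $\R^d$. One step of EM is one product query. Derivative-free stochastic Runge--Kutta methods and randomized midpoint methods also fit this model.

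\paragraph{Classical Mean-Square Analysis}
Mean-square analysis drives \eqref{eq:sde} and \eqref{eq:em} by the same Brownian motion. With multiplicative noise, one step then makes an error of size $h\sqrt d$. To leading order these errors are orthogonal, and they add up to $\sqrt{dh}$. A better bound has to compare laws instead of paths.

\section{Analysis in Law of Samplers Based on Elliptic SDE}\label{sec:law}

We use the following two conditions.

\begin{assumption}\label{a:lip}
(\textbf{Lipschitz Coefficients and Bounded Noise}) For all $x,y\in\R^d$,
\[
|b(x)-b(y)|\le L|x-y|,\qquad |\sigma(x)-\sigma(y)|^2\le L|x-y|^2,\qquad \|\sigma(x)\|_{\op}\le\Lambda .
\]
\end{assumption}

\begin{assumption}\label{a:ell}
(\textbf{Uniform Ellipticity}) There is $\lambda>0$ with $a(x)\succeq\lambda^2I$ for all $x$. We write $\chi=\Lambda/\lambda$.
\end{assumption}

\begin{remark}
The Lipschitz condition on $\sigma$ is in Frobenius norm, as is usual in mean-square analysis. It does not deteriorate when independent copies of an SDE are stacked. The scalings in $d$ quoted in this paper treat the constants in the assumptions as fixed.
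\end{remark}

\begin{theorem}\label{thm:finite}
(\textbf{Global Error in Law, Finite Time Version}) Suppose A\ref{a:lip} and A\ref{a:ell} hold and $Lh\le1$. Start the SDE and EM from the same point $x$. Then for every $T\ge0$,
\[
W_2\big(\Law(\bar x_T),\Law(x_T)\big)\le Ce^{CLT}\chi^5\Big(\Lambda\sqrt{d/L}+\frac{|b(x)|}{L}\Big)\,Lh\log^2\frac e{Lh}.
\]
\end{theorem}

\begin{remark}[what's new]
The closest result is that of \citet{alfonsi2015}, who obtain order $h\sqrt{\log(1/h)}$ for elliptic coefficients with two bounded derivatives. Theorem \ref{thm:finite} assumes only the Lipschitz condition and has the sharp factor $\sqrt d$.
\end{remark}

The proof runs EM up to time $s$ and the SDE afterwards, as in the weak error analysis of \citet{talay1990}, and bounds the Wasserstein speed of the resulting law as $s$ varies. This speed is governed by
\[
\E\big\langle a(\bar x_{\underline s})-a(\bar x_s),\ \nabla^2P_{T-s}f(\bar x_s)\big\rangle .
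\]
The first factor has size $\sqrt{dh}$. One normally gains another $\sqrt h$ by applying It\^o's formula to $a$, but this requires second derivatives and costs powers of $d$.

We instead condition on the past at dyadic lags $r$. At lag $r$, the conditional mean of the first factor is of order $h\sqrt{d/r}$, up to the very error that we are estimating. The conditional fluctuation of the second factor is of order $\sqrt r$, by dimension-free estimates on $P_t$. Each scale therefore contributes $h\sqrt d$, and the unknown error is absorbed on a short time interval. Conditioning at a lag is familiar from stochastic sewing \citep{le2020,butkovsky2021}. The first-derivative estimates on $P_t$ are standard \citep{bakry2014}.

\section{Non-Asymptotic Analysis of Euler--Maruyama Algorithm}\label{sec:em}

To reach the invariant law we add contractivity.

\begin{assumption}\label{a:con}
(\textbf{Contraction}) There are $R\ge1$ and $m>0$ such that any two solutions driven by the same Brownian motion satisfy $\|x_t-y_t\|_2\le Re^{-mt}\|x_0-y_0\|_2$. We write $\kappa=L/m$.
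\end{assumption}

This covers the definition of \citet{li2022sqrt}, with $R$ the condition number of their change of coordinates. Under A\ref{a:lip} and A\ref{a:con} we have $m\le L$, and there is a unique invariant law $\mu$ with finite second moment.

\begin{theorem}\label{thm:w2}
(\textbf{Non-Asymptotic Error Bound: EM}) Suppose A\ref{a:lip} and A\ref{a:con} hold and $Lh\le1$. For a sufficiently large absolute constant $C$, let
\[
\eta=CR\kappa\chi^5\,Lh\log^2\frac e{Lh}\quad\text{if A\ref{a:ell} holds},\qquad\quad \eta=CR\kappa\sqrt{Lh}\quad\text{otherwise}.
\]
If $\eta\le1/2$, then for all $k\ge0$,
\[
W_2(\Law(\bar x_{kh}),\mu)\le2Re^{-mkh/2}\,W_2(\Law(x_0),\mu)+C\eta\,R\Lambda\sqrt{d/m}.
\]
\end{theorem}

The second choice of $\eta$ is the known mean-square rate, included for comparison. Choosing $h$ and $k$ to make each term at most $\epsilon/2$ gives the mixing time.

\begin{corollary}\label{cor:mix}
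(\textbf{Upper Bound of Mixing Time: EM}) Suppose A\ref{a:lip}, A\ref{a:ell} and A\ref{a:con} hold, and $\epsilon\le R\Lambda\sqrt{d/m}$. For a suitable step size,
\[
\tau_{\mathrm{mix}}(\epsilon)=\tO\Big(\frac{R^2\kappa^2\chi^5\Lambda}{\sqrt m}\cdot\frac{\sqrt d}{\epsilon}\Big).
\]
Without A\ref{a:ell}, the bound is $\tO\big(R^4\kappa^3\Lambda^2d/(m\epsilon^2)\big)$. The initial distance enters only through a logarithm.
\end{corollary}

\begin{remark}[mirror Langevin]
In dual coordinates, the mirror Langevin algorithm with mirror map $\phi$ is EM with $\sigma=(2\nabla^2\phi)^{1/2}$. The hypotheses of \citet{li2022mirror} give the Lipschitz conditions and A\ref{a:con}. If the eigenvalues of $\nabla^2\phi$ are also bounded above and below, Corollary \ref{cor:mix} improves their $\tO(d/\epsilon^2)$ to $\tO(\sqrt d/\epsilon)$. Barrier mirror maps are not covered.
\end{remark}

\begin{table}[t]
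\centering\small
\caption{Number of queries for accuracy $\epsilon$ in $W_2$. The lower bounds of this work hold for $1\le\epsilon\lesssim\sqrt d$.}
\begin{tabular}{|l|l|l|l|}
\hline
 & SDE & EM & Lower bound\\ \hline
\citet{li2022sqrt} & Langevin, 3rd-order condition & $\tO(\sqrt d/\epsilon)$ & for LMC only\\ \hline
\citet{pedrotti2026} & Langevin & $\tO(\sqrt d/\epsilon)$ & \\ \hline
\citet{li2022mirror} & Lipschitz $b,\sigma$ & $\tO(d/\epsilon^2)$ & \\ \hline
This work & Lipschitz $b,\sigma$, elliptic & $\tO(\sqrt d/\epsilon)$ & $\Omega(\sqrt d/\epsilon)$, product queries\\ \hline
This work & Lipschitz $b,\sigma$ & $\tO(d/\epsilon^2)$ & $\Omega(d/\epsilon^2)$, matrix queries\\ \hline
\end{tabular}
\end{table}

\paragraph{Optimality}
Let $\mathcal C_d$ be the class of SDEs on $\R^d$ that satisfy A\ref{a:lip} and A\ref{a:con} with $L=2$, $\Lambda=3$, $m=1/2$, $R=1$, and have $\E_\mu|x|^2\le2d$. Let $\mathcal C_d^{\mathrm{ell}}$ be the subclass that also satisfies A\ref{a:ell} with $\lambda=1/2$.

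\begin{theorem}\label{thm:lower}
(\textbf{Lower Bound for All Algorithms}) There is an absolute constant $c>0$ such that the following holds for all sufficiently large $d$. Let $\nu$ denote the law of an algorithm's output.
\begin{enumerate}
\item[(i)] For every algorithm with $1\le N\le c\sqrt d$ product queries, some SDE in $\mathcal C_d^{\mathrm{ell}}$ has $W_2(\nu,\mu)\ge c\sqrt d/N$.
\item[(ii)] For every algorithm with $1\le N\le cd$ matrix queries, some SDE in $\mathcal C_d$ has $W_2(\nu,\mu)\ge c\sqrt{d/N}$.
\end{enumerate}
In both cases the same SDE also has $\mathrm{TV}(\nu,\mu)\ge0.7$.
\end{theorem}

Combining this with Corollary \ref{cor:mix}, for EM started at the origin, gives the main conclusion.

\begin{corollary}\label{cor:opt}
(\textbf{Optimal Query Complexity}) Let $1\le\epsilon\le c\sqrt d$. Sampling to accuracy $\epsilon$ in $W_2$ takes $\widetilde\Theta(\sqrt d/\epsilon)$ product queries on $\mathcal C_d^{\mathrm{ell}}$. It takes $\widetilde\Theta(d/\epsilon^2)$ queries of either kind on $\mathcal C_d$. EM attains both bounds.
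\end{corollary}

For $\epsilon<1$, the lower bounds $\Omega(\sqrt d)$ and $\Omega(d)$ remain valid. Part (i) uses the restriction to product queries in an essential way, and we do not know the complexity of the elliptic class under matrix queries. The proof of (ii) does extend to elliptic SDEs with $\chi$ of order $\sqrt N$, so polynomial dependence on $\chi$ is unavoidable in either model.

\paragraph{Discussion}
Theorem \ref{thm:lower} is an order barrier for approximation in law. No scheme with a bounded number of product queries per step can satisfy the analogue of Theorem \ref{thm:w2} with error $\mathcal O(\sqrt d\,h^\alpha)$ for some $\alpha>1$ on $\mathcal C_d^{\mathrm{ell}}$, or for some $\alpha>1/2$ on $\mathcal C_d$. The barriers of \citet{clark1980} and \citet{cao2021} concern pathwise error, and changing the coupling can circumvent such barriers \citep{davie2014,srinivasan2025}. Ours holds for every coupling.

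Roughness is not the source of the difficulty. The hard SDEs have a known linear drift, and their diffusion coefficient is affine on a set that carries almost all the mass. What is expensive is the It\^o correction, which is a trace. The proof builds on ideas from lower bounds for trace estimation \citep{wimmer2014,meyer2021} and on the use of rotation invariance in sampling lower bounds \citep{chewi2024}. The threshold $\sqrt d$ in (i) is akin to the one in sample amplification \citep{axelrod2020}.

\section{An Explicit Example}\label{sec:example}

The following family explains both rates and supplies the hard instances. Let $A_1,\dots,A_n$ be symmetric $n\times n$ matrices, and let $U:\R^n\to\R^{2n}$ be a linear isometry. Put
\[
q(y)=U\,(y^\top A_iy)_{i\le n},\qquad w=(\operatorname{tr}A_i)_{i\le n}.
\]
The Jacobian $Dq(y)$ is linear in $y$. Let $\Pi$ be the projection onto the ball of radius $2\sqrt n$ in $\R^n$. For $\gamma\in[0,1]$ and independent Brownian motions $B,B'$, consider the SDE on $\R^n\times\R^{2n}$
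\begin{equation}\label{eq:hard}
dy_t=-y_t\,dt+\sqrt2\,dB_t,\qquad dz_t=-2z_t\,dt+\sqrt2\,Dq(\Pi y_t)\,dB_t+2\gamma\,dB'_t .
\end{equation}
It\^o's formula gives
\begin{equation}\label{eq:ito}
d\big(q(y_t)-Uw\big)=-2\big(q(y_t)-Uw\big)\,dt+\sqrt2\,Dq(y_t)\,dB_t .
\end{equation}
So, if $\Pi$ is ignored, the residual $\zeta=z-q(y)+Uw$ has law $\mathcal N(0,\gamma^2I)$ at equilibrium. A sampler has to locate the traces $w$, but it sees the $A_i$ only through matrix--vector products.

The rest of this section is an illustration and is not used in the proofs. Again ignoring $\Pi$, EM with standard Gaussian inputs $\xi_k,\xi_k'$ satisfies
\[
\zeta_{k+1}=(1-2h)\zeta_k+2\gamma\sqrt h\,\xi_k'-2h\big(q(\xi_k)-Uw\big)+\sqrt2\,h^{3/2}Dq(y_k)\xi_k-h^2q(y_k).
\]
Thus EM implicitly runs the trace estimator of \citet{hutchinson1989}. When each $|A_i|$ is of order one, this adds variance of order $h$ in each of the $n$ directions of the range of $U$. For $\gamma=0$ the resulting error is $\sqrt{dh}$. For $\gamma=1$ each of those standard deviations changes only by order $h$, and the error is $\sqrt d\,h$. Such absorption of small noise by Gaussian noise is also used by \citet{srinivasan2025} and \citet{paulin2026}. An algorithm could cancel the extra variance if it knew the range of $U$, but $N\ll\sqrt d$ product queries reveal too little of that range.

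\section{Conclusion}

For contractive SDEs with Lipschitz coefficients and bounded multiplicative noise, the cost of sampling at constant accuracy is $\widetilde\Theta(\sqrt d)$ product queries with uniform ellipticity and $\widetilde\Theta(d)$ without it. The Euler--Maruyama algorithm is optimal in both cases.

Several questions remain. (i) What is the optimal dependence on $\epsilon$ for $\epsilon<1$? (ii) Can matrix queries, or products with $\sigma^\top$, beat $\sqrt d$ on the elliptic class? (iii) What is the sharp dependence on $\kappa$ and $\chi$, and are the logarithms needed? (iv) Does the $\sqrt d$ bound hold for barrier mirror maps, where ellipticity fails but the SDE is reversible?

\appendix
\section{Proof of Results in Section \ref{sec:law}}

Everywhere except in Appendix \ref{app:lower}, we rescale space by $\sqrt L/\Lambda$ and time by $L$. Then $L=\Lambda=1$, $\lambda=1/\chi\le1$, $m=1/\kappa\le1$ and $h\le1$. We write
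\[
M(x)=\sqrt d+|b(x)|,\qquad \ell=\log(e/h),\qquad T_0=c_0\lambda^2,
\]
where $c_0\le1$ is a small absolute constant. Implied constants do not depend on $c_0$. The filtration of $B$ is $(\cF_t)$. The auxiliary lemmas are proved in Appendices \ref{app:sde} and \ref{app:em}.

\subsection{The Error on a Short Time Interval}

\begin{proposition}\label{prop:short}
Under A\ref{a:lip} and A\ref{a:ell},
\[
\cE:=\sup_{x\in\R^d}\ \sup_{0\le T\le T_0}\frac{W_2(\Law(\bar x_T),\Law(x_T))}{M(x)}\ \lesssim\ \frac{h\ell^2}{\lambda^3},
\]
where both processes start from $x$.
\end{proposition}

\begin{proof}
Mollifying $b$ and $\sigma$ preserves A\ref{a:lip}. The mollified coefficients converge uniformly, so their ellipticity constants converge, and $x_T$ and $\bar x_T$ converge in $L^2$. We may therefore assume that $b$ and $\sigma$ lie in the class $\mathcal D$ of smooth maps whose derivatives of every order $\ge1$ are bounded. No estimate below depends on their higher derivatives.

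By Lemma \ref{lem:moment}, $\cE<\infty$. Fix $x$ and $T\le T_0$, and write $M=M(x)$.

\emph{Step 1: interpolation.} Let $\nu_s=\Law(\bar x_s)P_{T-s}$, so that $\nu_0=\Law(x_T)$ and $\nu_T=\Law(\bar x_T)$. Fix $f\in C_c^\infty(\R^d)$ and a time $s\in(0,T)$ off the grid. Put $t=\underline s$ and $\tau=T-s$, and define
\[
\Phi=(b,\,a/2),\qquad \Psi=(\nabla P_\tau f,\ \nabla^2P_\tau f),\qquad D=\Phi(\bar x_t)-\Phi(\bar x_s),\qquad Z=\Psi(\bar x_s).
\]
It\^o's formula and the backward equation give
\begin{equation}\label{eq:deriv}
\frac d{ds}\int f\,d\nu_s=\E\langle D,Z\rangle .
\end{equation}
Since $|a(y)-a(y')|\le2|y-y'|$, the map $\Phi$ is $\sqrt2$-Lipschitz. We will find an integrable function $g>0$, independent of $f$, such that
\begin{equation}\label{eq:speed}
|\E\langle D,Z\rangle|\le g(s)\,\|\nabla f\|_{L^2(\nu_s)} .
\end{equation}

This implies $W_2(\nu_0,\nu_T)\le\int_0^Tg$. Indeed, by \eqref{eq:deriv}, \eqref{eq:speed} and Cauchy--Schwarz, the functional $\varphi\mapsto-\iint\partial_s\varphi\,d\nu_s\,ds$ on $C_c^\infty((0,T)\times\R^d)$ is bounded by $(\int g)^{1/2}$ times the norm of $\nabla\varphi$ in $L^2(g(s)\,d\nu_s\,ds)$. The Riesz theorem gives a field $v$, of norm at most $(\int g)^{1/2}$ in that space, with $\partial_s\nu_s+\operatorname{div}(g\,v\,\nu_s)=0$. A narrowly continuous solution of the continuity equation has $W_2$-length at most the time integral of the $L^2(\nu_s)$ norm of its velocity \citep[Theorem 8.3.1]{ags2008}. That integral is $\int g(s)\|v_s\|_{L^2(\nu_s)}ds\le\int g$.

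By homogeneity, we prove \eqref{eq:speed} assuming $\|\nabla f\|_{L^2(\nu_s)}\le1$. This says that $\E\,P_\tau|\nabla f|^2(\bar x_s)\le1$.

\emph{Step 2: conditional means of $D$.} We claim that for every multiple $r$ of $h$ with $0\le r\le t$,
\begin{equation}\label{eq:D}
\big\|\E[D\mid\cF_{t-r}]\big\|_2\lesssim\Big(\frac{h}{\lambda\sqrt{r+h}}+\cE\Big)M .
\end{equation}
Lemma \ref{lem:moment} gives $\|D\|_2\lesssim\sqrt h\,M$, which covers $r=0$.

Let $r\ge h$. Given $\bar x_{t-r}=y$, the process is EM restarted from $y$. Compare it with the SDE started from $y$, at the elapsed times $r$ and $r+s-t$. Both times are at most $T_0$. By the definition of $\cE$ and the Lipschitz bound on $\Phi$,
\[
\big|\E[D\mid\bar x_{t-r}=y]\big|\le2\sqrt2\,\cE M(y)+\big|P_{r+s-t}\Phi(y)-P_r\Phi(y)\big| .
\]
The last term is $\lesssim hM(y)/(\lambda\sqrt r)$ by Lemma \ref{lem:time}. Since $\|M(\bar x_{t-r})\|_2\lesssim M$, the claim follows.

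\emph{Step 3: conditional fluctuations of $Z$.} Put
\[
\alpha=\frac1{\lambda\sqrt\tau},\qquad\beta=\frac1{\lambda^2\tau}+\frac{\ell}{\lambda^3\sqrt\tau}.
\]
Lemma \ref{lem:grad} gives $\|Z\|_2\lesssim\alpha$. For $\tau<2h$ we use only
\begin{equation}\label{eq:end}
|\E\langle D,Z\rangle|\lesssim\sqrt h\,\alpha M .
\end{equation}
For $\tau\ge2h$, Lemma \ref{lem:split} gives $\Psi=\Psi'+\Psi''$ with $\|\Psi'(\bar x_s)\|_2\lesssim\sqrt h\,\beta$ and $\|\nabla\Psi''(\bar x_s)\|_2\lesssim\beta$. Applying Lemma \ref{lem:poincare} to $\Psi''$, we obtain for the same $r$ as in Step 2
\begin{equation}\label{eq:Z}
\big\|Z-\E[Z\mid\cF_{t-r}]\big\|_2\lesssim\beta\sqrt{r+h}.
\end{equation}

\emph{Step 4: summing over scales.} Let $\tau\ge2h$. Set $r_0=0$ and $r_j=2^{j-1}h$ for $j\ge1$. Let $J$ be the largest index with $r_J\le t$ and $\beta\sqrt{r_J}\le\alpha$. Then $J\lesssim\ell$. With $Z_j=\E[Z\mid\cF_{t-r_j}]$ and $D_j=\E[D\mid\cF_{t-r_j}]$,
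\[
\E\langle D,Z\rangle=\E\langle D,Z-Z_0\rangle+\sum_{j<J}\E\langle D_j,Z_j-Z_{j+1}\rangle+\E\langle D_J,Z_J\rangle .
\]
The first term is $\lesssim h\beta M$ in absolute value, by \eqref{eq:Z} with $r=0$.

For the sum, use $\|Z_j-Z_{j+1}\|_2\le\|Z-Z_{j+1}\|_2$ and $r_{j+1}+h\le2(r_j+h)$. By \eqref{eq:D} and \eqref{eq:Z}, its absolute value is
\[
\lesssim M\sum_{j<J}\Big(\frac{h\beta}\lambda+\cE\beta\sqrt{r_{j+1}}\Big)\lesssim M\Big(\frac{h\ell\beta}\lambda+\cE\alpha\Big).
\]

The last term is $\lesssim M\big(h\alpha/(\lambda\sqrt{r_J+h})+\cE\alpha\big)$ in absolute value. By maximality of $J$, one of two cases occurs. Either $r_{J+1}>t$, and then $r_J+h\ge s/2$. Or $\beta\sqrt{r_{J+1}}>\alpha$, and then $\alpha/\sqrt{r_J+h}\le\sqrt2\,\beta$. Altogether,
\begin{equation}\label{eq:bulk}
|\E\langle D,Z\rangle|\lesssim M\Big[\frac h\lambda\Big(\ell\beta+\frac\alpha{\sqrt s}\Big)+\cE\alpha\Big].
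\end{equation}

\emph{Step 5: closing the estimate.} Define $g$ by \eqref{eq:end} and \eqref{eq:bulk}. Since $T\le c_0\lambda^2$,
\[
\int_{\tau\ge2h}\beta\,ds\lesssim\frac\ell{\lambda^2},\qquad \int_0^T\frac\alpha{\sqrt s}\,ds=\frac\pi\lambda,\qquad \int_0^T\alpha\,ds\le2\sqrt{c_0},\qquad\int_{\tau<2h}\alpha\,ds\lesssim\frac{\sqrt h}\lambda .
\]
Step 1 now gives $W_2(\nu_0,\nu_T)\le CM(h\ell^2/\lambda^3+\sqrt{c_0}\,\cE)$. Take the supremum over $x$ and $T$, and choose $c_0$ with $C\sqrt{c_0}\le1/2$. As $\cE$ is finite, the last term can be absorbed.
\end{proof}

\subsection{Proof of Theorem \ref{thm:finite} (Global Error in Law, Finite Time Version)}

\begin{proof}
If $h>T_0$, then $\chi^5h\gtrsim1$ and the bound follows from Lemma \ref{lem:moment}. Otherwise let $T_1=h\lfloor T_0/h\rfloor\ge T_0/2$ and $t_j=jT_1$, and write $\bar\nu_t=\Law(\bar x_t)$. Mixing optimal couplings over the starting point gives
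\begin{equation}\label{eq:window}
W_2(\bar\nu_{t_j+\theta},\ \bar\nu_{t_j}P_\theta)\le\cE\,\|M(\bar x_{t_j})\|_2,\qquad0\le\theta\le T_1 .
\end{equation}
Replace EM by the SDE one window at a time. There are at most $1+2T/T_0$ windows. Synchronous coupling shows that $P_t$ expands $W_2$ by at most $e^{3t/2}$, and Lemma \ref{lem:moment} gives $\|M(\bar x_t)\|_2\lesssim e^{2t}M(x)$. The total error is therefore $\lesssim e^{CT}\lambda^{-2}\cE M(x)$. Proposition \ref{prop:short} and undoing the rescaling complete the proof.
\end{proof}

\section{Proof of Results in Section \ref{sec:em}}

\subsection{Proof of Theorem \ref{thm:w2} (Non-Asymptotic Error Bound: EM)}

\begin{proof}
Under A\ref{a:ell}, the condition $\eta\le1/2$ forces $h\le T_0$, so \eqref{eq:window} holds. Without A\ref{a:ell}, Lemma \ref{lem:moment} shows that \eqref{eq:window} holds with $T_0=1$ and $\cE\lesssim\sqrt h$. In both cases, a large enough $C$ in the definition of $\eta$ ensures
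\[
\frac{12R\,\cE}{mT_1}\le\eta .
\]

Let $d_t=W_2(\bar\nu_t,\mu)$ and $M_\mu=\|M\|_{L^2(\mu)}$. Since $M$ is 1-Lipschitz, $\|M(\bar x_t)\|_2\le M_\mu+d_t$. Replace EM by the SDE one window at a time, and use A\ref{a:con} and $e^{mT_1}\le3$. This gives
\[
d_t\le Re^{-mt}d_0+3R\,\cE\sum_{j:\,t_j<t}e^{-m(t-t_j)}(M_\mu+d_{t_j}).
\]
We also have $3R\,\cE\sum_{t_j<t}e^{-m(t-t_j)/2}\le12R\,\cE/(mT_1)\le\eta$.

We show by induction over the windows that $d_t\le2Re^{-mt/2}d_0+2\eta M_\mu$. This holds at $t=0$. If it holds at all $t_j<t$, then
\[
d_t\le(1+2\eta)Re^{-mt/2}d_0+(\eta+2\eta^2)M_\mu ,
\]
and $\eta\le1/2$ closes the induction. Finally, $M_\mu\lesssim R\sqrt{d/m}$ by Lemma \ref{lem:stat}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower} (Lower Bound for All Algorithms)}\label{app:lower}

\begin{proof}
Let $n=\lfloor d/3\rfloor$. We use the SDE \eqref{eq:hard}. The at most two remaining coordinates are independent copies of a coordinate of $y$, and we ignore them. After the algorithm has chosen its output $(y,z)$, we give it one further query, which reveals $Dq(\Pi y)\Pi y=2q(\Pi y)$. We count this query in $N$, which affects only the constant $c$. We may assume $N\le n/2$. All $o(1)$ terms are uniform as $n\to\infty$.

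\emph{Step 1: a random instance.} Let $\delta=1/120$ and
\[
A_i=\frac\delta n\,(G_i+\theta_iI).
\]
Here $G_i$ has density proportional to $e^{-|G|^2/2}$ on symmetric matrices, $\theta_i\sim\mathcal N(0,1/N)$, and $U$ is a uniformly random isometry. All are independent.

For unit vectors $u,v,v'\in\R^n$, the variable $\sum_iu_i\,v^\top A_iv'$ is a centered Gaussian with variance at most $2\delta^2/n^2$. Its supremum is at most twice its maximum over three $\frac16$-nets, each of size at most $13^n$. A union bound at $5\sqrt n$ standard deviations shows that the supremum is at most $15\delta/\sqrt n=1/(8\sqrt n)$, with probability at least $1-e^{-n}$. Call the instance \emph{good} when this happens. For a good instance and all $v$,
\begin{equation}\label{eq:good}
\|Dq(v)\|_{\op}\le\frac{|v|}{4\sqrt n},\qquad|Dq(v)|\le\frac{|v|}4 .
\end{equation}

In particular $\|Dq(\Pi y)\|_{\op}\le1/2$. Hence A\ref{a:lip} holds with $L=2$ and $\Lambda=3$. For $\gamma=1$, the singular values of $\sigma$ are at least $\sqrt2-\sqrt2/2>1/2$. The difference $(\Delta y,\Delta z)$ of two synchronously coupled solutions satisfies
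\[
\frac d{dt}\E\big(|\Delta y|^2+|\Delta z|^2\big)\le-\E\big(\tfrac{15}8|\Delta y|^2+4|\Delta z|^2\big),
\]
so A\ref{a:con} holds with $R=1$ and $m=1/2$. At equilibrium, $\E|y|^2=n$ and $4\E|z|^2\le n/2+8n$. Thus good instances lie in $\mathcal C_d$, and in $\mathcal C_d^{\mathrm{ell}}$ when $\gamma=1$.

\emph{Step 2: the residual under $\mu$.} Define
\[
\zeta(y,z)=z-q(\Pi y)+Uw .
\]
For a good instance, $\zeta$ is $\sqrt{5/4}$-Lipschitz. By \eqref{eq:hard} and \eqref{eq:ito}, the stationary solution satisfies
\[
z_0-q(y_0)+Uw=2\gamma\int_{-\infty}^0e^{2t}\,dB'_t+\sqrt2\int_{-\infty}^0e^{2t}\,Dq(\Pi y_t-y_t)\,dB_t .
\]
The first term has law $\mathcal N(0,\gamma^2I_{2n})$. Each $y_t$ is standard Gaussian, so \eqref{eq:good} shows that the second term has second moment $o(1)$. Also $\Pi y_0=y_0$ with probability $1-o(1)$. Therefore, under $\mu$,
\begin{equation}\label{eq:truth}
|\zeta-\gamma\xi|\le1\ \text{ with probability }1-o(1),\qquad\text{for some }\xi\sim\mathcal N(0,I_{2n}).
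\end{equation}

\emph{Step 3: the residual of the output.} We now work under the random instance, without conditioning on its being good, and fix the algorithm's internal randomness. The only unknown part of the answer to a product query is a vector
\[
Dq(\Pi y)v=U\big(2\,v^\top A_i\,\Pi y\big)_{i\le n}.
\]
A matrix query returns $n$ such vectors with the same $y$. Call these vectors \emph{responses}, and let $H$ be their list. The queries and the output are functions of $H$.

Given $U$, the algorithm observes adaptively chosen linear functionals of the i.i.d.\ Gaussian matrices $A_i$, and the functionals are the same for every $i$. Conditioning on one query at a time shows that the posterior is the one obtained by treating the realized queries as fixed. So, given $(U,H)$, we have $w\sim\mathcal N(\hat w,s^2I_n)$, where $s$ depends only on the queries. Moreover $U\hat w$ is a linear combination of the responses, with coefficients that depend only on the queries. Hence $U\hat w$ is a function of $H$.

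We claim that
\begin{equation}\label{eq:s}
\frac{\delta^2}{8N}\le s^2\le1 .
\end{equation}
The upper bound follows from the prior variance $\delta^2(1/N+1/n)$. For the lower bound, treat the queries as fixed, and choose an orthonormal basis whose first $N$ vectors span a space containing all the queried points $\Pi y$. Revealing the first $N$ columns of $A_i$ in this basis can only reduce the variance. These columns carry information on $\theta_i$ only through $N$ diagonal entries. Up to the factor $\delta/n$, each such entry is $\theta_i$ plus an independent standard Gaussian. The conditional variance of $\theta_i$ is thus $1/(2N)$. Finally, $\operatorname{tr}A_i$ is the sum of a revealed quantity, the term $\delta(1-N/n)\theta_i$, and an independent term. This proves \eqref{eq:s}.

Since $q(\Pi y)$ is known at the output, its residual is
\begin{equation}\label{eq:out}
\zeta=u+sUg,
\end{equation}
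where $u$ and $s$ are functions of $H$, and $g\sim\mathcal N(0,I_n)$ is independent of $(U,H)$.

\emph{Step 4: the test for (ii).} Take $\gamma=0$, or more generally any $\gamma\le\delta/(50\sqrt N)$. Let
\[
\varphi(\zeta)=|\zeta|,\qquad\Delta=\frac\delta6\sqrt{n/N}.
\]
A centered ball has the largest Gaussian measure among its translates. So \eqref{eq:out} and \eqref{eq:s} show that the output has $\varphi\ge s\sqrt n/2\ge\Delta$ with probability $1-o(1)$. For a good instance, \eqref{eq:truth} gives $\varphi\le2\gamma\sqrt n+1\le\Delta/2$ with $\mu$-probability $1-o(1)$, provided $N\le cd$ with $c$ small.

\emph{Step 5: the test for (i).} Take $\gamma=1$, $P=UU^\top$ and $P^\perp=I-P$. Let
\[
\varphi(\zeta)=\max\big\{|P\zeta|-|P^\perp\zeta|,\ |\zeta|-2\sqrt n\big\},\qquad\Delta=\frac{\delta^2\sqrt n}{80N}.
\]
The function $\varphi$ is $\sqrt2$-Lipschitz. The variable $|P\xi|-|P^\perp\xi|$ has mean zero and variance at most $2$. By \eqref{eq:truth} and Chebyshev's inequality, a good instance has $\varphi\le10$ with $\mu$-probability at least $0.9$. For $N\le c\sqrt d$ with $c$ small, we have $10\le\Delta/2$ and $N\le\sqrt n$.

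We next find the law of $P$ given $H$. Condition also on $(A_i)$. Each response is then $U$ applied to a vector determined by the earlier responses. Conditioning on one query at a time, the restriction of $U$ to the orthogonal complement of those vectors remains a uniformly random isometry into the orthogonal complement of the responses. Let $r\le N$ be the dimension of the span of the responses. The range of $P$ is this span, plus a uniformly random subspace of dimension $n-r$ in its complement. This law does not depend on $(A_i)$, so it is the law given $H$.

Put $S(\zeta)=|P\zeta|^2-|P^\perp\zeta|^2$, and let $u'$ be the component of $u$ orthogonal to the responses. Then $S(u)\ge(2X-1)|u'|^2$, where $X\sim\mathrm{Beta}(\frac{n-r}2,\frac n2)$ given $H$. The variable $2X-1$ has mean $-r/(2n-r)\ge-1/\sqrt n$ and variance at most $2/n$. By Chebyshev's inequality, the following hold together with probability at least $0.9$:
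\[
S(u)\ge-\frac{10|u|^2}{\sqrt n},\qquad|\langle u,Ug\rangle|\le6|u|,\qquad\frac{3n}4\le|g|^2\le4n .
\]

On this event the output has $\varphi\ge\Delta$. This is clear if $|\zeta|\ge3\sqrt n$. Otherwise $|u|\le|\zeta|+s|g|\le5\sqrt n$, and
\[
S(\zeta)=S(u)+2s\langle u,Ug\rangle+s^2|g|^2\ge\tfrac34s^2n-310\sqrt n\ge\tfrac12s^2n .
\]
The last inequality uses \eqref{eq:s} and $N\le c\sqrt d$. Dividing by $|P\zeta|+|P^\perp\zeta|\le5\sqrt n$ gives $\varphi\ge s^2\sqrt n/10\ge\Delta$.

\emph{Step 6: conclusion.} In both cases, the instance is good and the output has $\varphi\ge\Delta$ with probability at least $0.9-e^{-n}$. This remains true after averaging over the algorithm's randomness. Hence some good instance satisfies
\[
\nu(\varphi\circ\zeta\ge\Delta)\ge0.8,\qquad\mu(\varphi\circ\zeta\le\Delta/2)\ge0.9 .
\]
This gives $\mathrm{TV}(\nu,\mu)\ge0.7$. The function $\varphi\circ\zeta$ is 2-Lipschitz, so in any coupling of $\nu$ and $\mu$ the two points are at distance at least $\Delta/4$ with probability at least $0.7$. Therefore $W_2(\nu,\mu)\ge\Delta/5$.
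\end{proof}

\section{Some Properties of the SDE}\label{app:sde}

In Lemmas \ref{lem:grad}--\ref{lem:time} we assume A\ref{a:lip}, A\ref{a:ell} and $b,\sigma\in\mathcal D$. Then $P_t$ preserves $\mathcal D$, and the backward equation holds classically.

\subsection{Dimension-Free Derivative Estimates}

\begin{lemma}\label{lem:grad}
For $f\in\mathcal D$ and $0<t\le T_0$, the following hold pointwise:
\begin{align*}
\text{(a)}\ \ &|\nabla P_tf|\lesssim(P_t|\nabla f|^2)^{1/2}, &\text{(b)}\ \ &|\nabla P_tf|\lesssim\frac{(P_t|f|^2)^{1/2}}{\lambda\sqrt t},\\
\text{(c)}\ \ &|\nabla^2P_tf|\lesssim\frac{(P_t|\nabla f|^2)^{1/2}}{\lambda\sqrt t}, &\text{(d)}\ \ &|\nabla^2P_tf|\lesssim\frac{(P_t|f|^2)^{1/2}}{\lambda^2t}.
\end{align*}
They also hold for vector-valued $f$, by summing squares over components.
\end{lemma}

\begin{proof}
The derivative $\mathsf J_t$ of the flow satisfies $\E|\mathsf J_tv|^2\le e^{3t}|v|^2$, by It\^o's formula and A\ref{a:lip}. Since $\langle v,\nabla P_tf\rangle=\E\langle\nabla f(x_t),\mathsf J_tv\rangle$, Cauchy--Schwarz gives (a). For (b), use (a) in
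\[
P_tf^2-(P_tf)^2=\int_0^tP_\theta|\sigma^\top\nabla P_{t-\theta}f|^2\,d\theta\ge\lambda^2\int_0^tP_\theta|\nabla P_{t-\theta}f|^2\,d\theta\gtrsim\lambda^2t\,|\nabla P_tf|^2 .
\]

For (c), write $u_\theta=P_\theta f$. Differentiating the backward equation and applying Duhamel's formula gives
\begin{equation}\label{eq:duhamel}
\nabla u_\theta=P_\theta\nabla f+\int_0^\theta P_{\theta-\theta'}\rho_{\theta'}\,d\theta',\qquad(\rho_\theta)_k=\langle\partial_kb,\nabla u_\theta\rangle+\tfrac12\langle\partial_ka,\nabla^2u_\theta\rangle .
\end{equation}
For a unit vector $v$ we have $|\partial_vb|\le1$ and $|\partial_va|\le2$. Testing $\rho_\theta$ against $v$ yields
\begin{equation}\label{eq:rho}
|\rho_\theta|\le|\nabla u_\theta|+|\nabla^2u_\theta| .
\end{equation}

Fix $x$ and $t$. Put $F=(P_t|\nabla f|^2(x))^{1/2}$ and $Y(\theta)=(P_{t-\theta}|\nabla^2u_\theta|^2(x))^{1/2}$ for $0<\theta\le t$. Differentiate \eqref{eq:duhamel} and apply the vector-valued form of (b) to each term. Then take norms in $L^2(P_{t-\theta}(x,\cdot))$. Minkowski's inequality, \eqref{eq:rho} and (a) give
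\[
Y(\theta)\lesssim\frac F{\lambda\sqrt\theta}+\int_0^\theta\frac{Y(\theta')+F}{\lambda\sqrt{\theta-\theta'}}\,d\theta' .
\]
The quantity $K=\sup_{\theta\le t}\lambda\sqrt\theta\,Y(\theta)$ is finite, because $\nabla^2u_\theta$ is bounded on $[0,t]\times\R^d$. The last display gives $K\lesssim F+K\sqrt t/\lambda\le F+\sqrt{c_0}\,K$. For small $c_0$ we get $K\lesssim F$, and $\theta=t$ gives (c).

For (d), apply (c) at time $t/2$ to the function $P_{t/2}f$, and then apply (b).
\end{proof}

\subsection{A Substitute for Third Derivatives}

Lipschitz coefficients need not give a uniform bound on $\nabla^3P_\tau f$. The following splitting is enough.

\begin{lemma}\label{lem:split}
Let $f\in C_c^\infty$ and $2h\le\tau\le T_0$. Put $F=(P_\tau|\nabla f|^2)^{1/2}$ and $\beta=(\lambda^2\tau)^{-1}+\ell(\lambda^3\sqrt\tau)^{-1}$. Then $(\nabla P_\tau f,\nabla^2P_\tau f)=\Psi'+\Psi''$, where $\Psi''\in\mathcal D$ and, pointwise,
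\[
|\Psi'|\lesssim\sqrt h\,\beta F,\qquad|\nabla\Psi''|\lesssim\beta F .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:rho} and Lemma \ref{lem:grad}(a),(c), we have $(P_\theta|\rho_{\tau-\theta}|^2)^{1/2}\lesssim F/(\lambda\sqrt{\tau-\theta})$. By \eqref{eq:duhamel}, $\nabla^2P_\tau f=H'+H''$ with
\[
H'=\int_0^h\nabla P_\theta\rho_{\tau-\theta}\,d\theta,\qquad H''=\nabla P_\tau\nabla f+\int_h^\tau\nabla P_\theta\rho_{\tau-\theta}\,d\theta .
\]
Lemma \ref{lem:grad}(b) gives $|H'|\lesssim\sqrt h\,F/(\lambda^2\sqrt\tau)\le\sqrt h\,\beta F$. Lemma \ref{lem:grad}(d) gives
\[
|\nabla H''|\lesssim\frac F{\lambda^2\tau}+\frac F{\lambda^3}\int_h^\tau\frac{d\theta}{\theta\sqrt{\tau-\theta}}\lesssim\beta F .
\]
Take $\Psi'=(0,H')$ and $\Psi''=(\nabla P_\tau f,H'')$. The first component of $\Psi''$ has gradient $\lesssim F/(\lambda\sqrt\tau)\le\beta F$, by Lemma \ref{lem:grad}(c).
\end{proof}

\subsection{Regularity in Time}

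\begin{lemma}\label{lem:time}
Let $\Phi\in\mathcal D$ be a $\sqrt2$-Lipschitz map into a Euclidean space. For $0<r\le r'\le T_0$,
\[
|P_{r'}\Phi(x)-P_r\Phi(x)|\lesssim\frac{(r'-r)\,M(x)}{\lambda\sqrt r}.
\]
\end{lemma}

\begin{proof}
Testing against a unit vector, we may take $\Phi$ scalar. Since $|a|\le\sqrt d$, Lemma \ref{lem:grad}(a),(c) give
\[
|\partial_\theta P_\theta\Phi|=|\mathcal LP_\theta\Phi|\lesssim|b|+\frac{\sqrt d}{\lambda\sqrt\theta}\le\frac M{\lambda\sqrt\theta}.
\]
Integrate over $[r,r']$.
\end{proof}

\subsection{Size of the Drift at Equilibrium}

\begin{lemma}\label{lem:stat}
Under A\ref{a:lip} and A\ref{a:con}, $\|M\|_{L^2(\mu)}\lesssim R\sqrt{d/m}$.
\end{lemma}

\begin{proof}
Write $\operatorname{Var}X=\E|X-\E X|^2$. A $K$-Lipschitz map multiplies this quantity by at most $K^2$. Comparing the SDE with the ODE $\dot x=b(x)$ and using Gronwall's inequality gives $\operatorname{Var}(x_1\mid x_0)\le e^2d$. By A\ref{a:con}, the map $x\mapsto\E[x_j\mid x_0=x]$ is $Re^{-mj}$-Lipschitz.

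Let $x_0\sim\mu$, and decompose $x_k$ into martingale differences at integer times. Then
\[
\operatorname{Var}_\mu x\le e^2d\sum_{j<k}R^2e^{-2mj}+R^2e^{-2mk}\operatorname{Var}_\mu x .
\]
Letting $k\to\infty$ gives $\operatorname{Var}_\mu x\lesssim R^2d/m$. Stationarity gives $\E_\mu b=0$, so $\E_\mu|b|^2\le\operatorname{Var}_\mu x$.
\end{proof}

\section{Some Properties of EM Algorithm}\label{app:em}

This appendix does not use ellipticity or contraction.

\subsection{Growth Bound and Strong Error}

\begin{lemma}\label{lem:moment}
Assume A\ref{a:lip}, and start both processes from $x$. For $t\ge0$,
\[
\|x_t-x\|_2+\|\bar x_t-x\|_2+\|M(\bar x_t)\|_2\lesssim e^{2t}M(x).
\]
For $t\le1$, also $\|\bar x_t-\bar x_{\underline t}\|_2+\|\bar x_t-x_t\|_2\lesssim\sqrt h\,M(x)$.
\end{lemma}

\begin{proof}
Since $|\sigma|^2\le d$, It\^o's isometry gives
\[
\|\bar x_t-x\|_2\le t|b(x)|+\sqrt{dt}+\int_0^t\|\bar x_{\underline s}-x\|_2\,ds,
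\]
and similarly for $x_t$. Gronwall's inequality and the Lipschitz bound on $M$ give the first claim. By \eqref{eq:em}, $\|\bar x_t-\bar x_{\underline t}\|_2\le\sqrt h\,\|M(\bar x_{\underline t})\|_2$. For $t\le1$ it follows that $\|\bar x_t-x_t\|_2^2\lesssim\int_0^t(\|\bar x_s-x_s\|_2^2+hM(x)^2)\,ds$, and Gronwall's inequality applies again.
\end{proof}

\subsection{A Conditional Poincar\'e Inequality}

\begin{lemma}\label{lem:poincare}
Assume A\ref{a:lip} and $b,\sigma\in\mathcal D$. Let $t'$ be a grid time with $0\le s-t'\le1$, and let $G\in\mathcal D$ be vector-valued. Then
\[
\big\|G(\bar x_s)-\E[G(\bar x_s)\mid\cF_{t'}]\big\|_2^2\lesssim(s-t')\,\|\nabla G(\bar x_s)\|_2^2 .
\]
\end{lemma}

\begin{proof}
It suffices to treat scalar $G$. Let $t'=s_0<\dots<s_k=s$ be the partition by grid times, and put $G_j(x)=\E[G(\bar x_s)\mid\bar x_{s_j}=x]$. A step of length $\theta$ multiplies the mean square of a tangent vector by at most $(1+\theta)^2+\theta\le e^{3\theta}$. As in Lemma \ref{lem:grad}(a), this gives
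\[
|\nabla G_j(x)|^2\le e^3\,\E\big[|\nabla G(\bar x_s)|^2\mid\bar x_{s_j}=x\big].
\]
Given $\cF_{s_{j-1}}$, the point $\bar x_{s_j}$ is Gaussian with covariance at most $(s_j-s_{j-1})I$. By the Gaussian Poincar\'e inequality, the martingale difference $G_j(\bar x_{s_j})-G_{j-1}(\bar x_{s_{j-1}})$ has second moment at most $e^3(s_j-s_{j-1})\|\nabla G(\bar x_s)\|_2^2$. Summing over $j$ completes the proof.
\end{proof}

\end{document}
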